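# How Far Can Nuclear Norm Miss the Rank in Latent Low Rank Representation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Lin and Zhang showed that minimizing $\|Z\|_*+\|L\|_*$ subject to $X=XZ+LX$ need not minimize $\operatorname{rank}(Z)+\operatorname{rank}(L)$. Their counterexample is a tie, since some nuclear norm minimizers do have the lowest rank. We ask what happens when the left-hand side is an arbitrary target $A$, as it is in the presence of noise. In exact rank, the surrogate fails badly: a target of rank one can force every minimizer to have total rank at least $\operatorname{rank}(X)$. Yet the singular values of every minimizer obey a universal law. If $A$ has rank $k$ and $X$ has condition number $\kappa$, then over any $jk$ indices they drop at least by the square of a Zolotarev number, which is at most $16\exp(-\pi^2j/\log(4\kappa))$. The squared Zolotarev number is the best possible constant for every $j$, $k$ and $\kappa$. We also show that the non-uniqueness found by Zhang, Lin and Zhang is the only kind that occurs for any target, and that the noisy model used in practice can have a unique solution whose rank is not minimal.

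## 1 Introduction

Low rank models are a standard description of high dimensional data, and they are usually solved with nuclear norm in place of rank. The theory of this substitution mostly gives conditions, such as restricted isometry or null space conditions, under which it is exact [12, 13]. Much less is known about the solutions when no such condition holds.

Zhang, Lin and Zhang [16] compared the two formulations on two subspace clustering models. In low rank representation (LRR) the constraint is $A=XZ$, and the nuclear norm minimizer has the lowest rank for every target $A$. In latent low rank representation (LatLRR) [9] the constraint is $X=XZ+LX$. Here they found all solutions of both formulations, and showed that some nuclear norm minimizers are not rank minimizers. However, the pair $(X^\dagger X,0)$ always solves both, so their failure can be repaired by breaking a tie. This suggests a stronger notion.

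**Definition 1 (Strong Failure).** Nuclear norm *fails strongly* on a rank minimization problem if no nuclear norm minimizer is a rank minimizer.

When this happens, the minimizers might still be close to matrices of low rank.

**Definition 2 (Approximate Validity Problem).** Given a family of rank minimization problems, the *approximate validity problem* asks for the best bounds, in terms of the minimum rank, on the decay of the singular values of all nuclear norm minimizers.

We solve this problem for the constraint $A=XZ+LX$, which combines the arbitrary target of the first model with the two terms of the second. This constraint is what LatLRR imposes on real data: once a noise matrix $E$ is removed, the target is $X-E$.

To our knowledge, earlier analyses of these models cover either one term or the target $A=X$. One-term equations are solved by pseudo-inverses, for nuclear norm [8] and for every unitarily invariant norm [15]. The robust versions of LatLRR in [17, 18] denoise the dictionary as well, so the target again equals the dictionary. Tian [14] computed the extremal ranks of solutions to two-term equations, without reference to norms. In numerical linear algebra, it is well known that a Sylvester equation with separated spectra and a low rank right-hand side has a solution with rapidly decaying singular values [3, 11]. That theory does not apply directly here, because our equation has two independent unknowns. When $X$ is invertible, every matrix $Z$ is part of a feasible pair, so any decay has to come from optimality.

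We make four contributions.

1. Our main result is the exact worst-case decay of the singular values of the minimizers. It does not depend on the dimensions and needs no incoherence or isometry assumption.
2. We exhibit strong failure whenever $X$ has two distinct non-zero singular values. The minimum rank is $1$, while every nuclear norm minimizer has total rank at least the number of distinct non-zero singular values of $X$.
3. We extend the description of the solution set in [16]. We determine the directions of non-uniqueness for all targets, and give all solutions on explicit cones of targets. For generic square $X$, almost every other target has a unique solution.
4. We show that strong failure occurs in LatLRR with $\ell_1$ noise, on an open set of data and parameters.

## 2 Latent Low Rank Representation with a General Target

This section fixes the notation and states the models.

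### 2.1 Summary of Main Notations

All matrices are real. The data matrix $X\neq0$ has rank $r$ and skinny SVD $X=U\Sigma V^T$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Its condition number is $\kappa=\max_i\sigma_i/\min_i\sigma_i$. For any matrix $Z$, $s_i(Z)$ is its $i$th largest singular value, and is $0$ for $i>\operatorname{rank}(Z)$.

We write $\|\cdot\|_*$ for nuclear norm, $\|\cdot\|_2$ for operator norm, and $\|\cdot\|_1$ for the sum of the absolute values of the entries. The inner product is $\langle A,B\rangle=\operatorname{trace}(A^TB)$, and $A^\dagger$ is the pseudo-inverse. The relation $P\succeq0$ means that $P$ is symmetric and positive semi-definite. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$, and $e_i$ is the $i$th coordinate vector.

For disjoint closed sets $\mathcal E$ and $\mathcal F$, the $j$th Zolotarev number is
$$\operatorname{Zol}_j(\mathcal E,\mathcal F)=\inf_R\frac{\sup_{\mathcal E}|R|}{\inf_{\mathcal F}|R|},$$
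where $R$ ranges over quotients of polynomials of degree at most $j$.

Let $\mu(x)=\frac\pi2K(\sqrt{1-x^2})/K(x)$ be the Grötzsch ring function, where $K$ is the complete elliptic integral of the first kind. It is a decreasing bijection from $(0,1)$ onto $(0,\infty)$, and $\mu(x)\le\log(4/x)$; see [3, §3]. For $j\ge1$ and $\kappa>1$, define $\zeta_j(\kappa)$ by
$$\mu(\zeta_j(\kappa))=\frac{\pi^2j}{2\mu(1/\kappa)},$$
and put $\zeta_j(1)=0$. This is the Zolotarev number of $[1,\kappa^2]$ and the negative half-line, in the sense of (10) below. For example, $\zeta_1(\kappa)=(\kappa-1)/(\kappa+1)$. Applying $\mu(x)\le\log(4/x)$ twice gives
$$\zeta_j(\kappa)^2\le16\exp\left(-\frac{\pi^2j}{\log(4\kappa)}\right).\tag{1}$$

### 2.2 The Models

A *target* is a matrix $A$ for which $A=XZ+LX$ is solvable. Following the terminology of [16], the *generalized original LatLRR* is
$$\min_{Z,L}\ \operatorname{rank}(Z)+\operatorname{rank}(L),\quad\text{s.t.}\quad A=XZ+LX,\tag{2}$$
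and the *generalized heuristic LatLRR* is
$$\min_{Z,L}\ \|Z\|_*+\|L\|_*,\quad\text{s.t.}\quad A=XZ+LX.\tag{3}$$
For corrupted data, Liu and Yan [9] use the *noisy LatLRR*
$$\min_{Z,L,E}\ \|Z\|_*+\|L\|_*+\lambda\|E\|_1,\quad\text{s.t.}\quad X=XZ+LX+E,\tag{4}$$
where $\lambda>0$. If $(Z,L,E)$ solves (4), then $(Z,L)$ solves (3) with $A=X-E$. The same holds for any other penalty on $E$.

## 3 Analysis on Generalized LatLRR

The optimal value of the rank problem is elementary.

**Proposition 1.** *The minimum of (2) is $\operatorname{rank}(A)$.*

For $A=X$, the solutions of (3) found in [16] differ by matrices commuting with $\Sigma$. No target produces any other ambiguity.

**Theorem 1.** *For every target, any two solutions of (3) differ by $(VDV^T,-UDU^T)$ for some matrix $D$ with $D\Sigma=\Sigma D$.*

The next theorem locates the targets at which this ambiguity typically appears.

**Theorem 2.** *(a) Suppose that*
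$$A=UJ(\Sigma P+Q\Sigma)V^T,\qquad P\succeq0,\quad Q\succeq0,\quad J\text{ a sign matrix}.\tag{5}$$
*Then the solutions of (3) are exactly the pairs*
$$Z=VJ(P+D)V^T,\qquad L=UJ(Q-D)U^T,\tag{6}$$
*where $D\Sigma=\Sigma D$, $P+D\succeq0$ and $Q-D\succeq0$.*

*(b) Let $X$ be an invertible $n\times n$ matrix with distinct singular values. The targets (5) with $P$ and $Q$ positive definite form an open set, on which the solution set has dimension $n$. For almost every target that is not of the form (5), the solution is unique.*

The choice $J=Q=I$, $P=0$ in part (a) gives Theorem 2 of [16]. A different choice gives strong failure.

**Theorem 3.** *Suppose that $X$ has $d$ distinct non-zero singular values. Let $A=Uaa^TV^T$, where $a\in\mathbb R^r$ has no zero entry. Then the minimum of (2) is $1$, whereas every solution of (3) satisfies*
$$\operatorname{rank}(Z)+\operatorname{rank}(L)\ge d.$$

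So the exact rank of the minimizers cannot be bounded in terms of $\operatorname{rank}(A)$ and $\kappa$, however close $\kappa>1$ is to $1$. Our main theorem shows that these two numbers do control the singular values.

**Theorem 4.** *(a) Let $A$ be a target of rank $k\ge1$. Every solution of (3) satisfies*
$$s_{i+jk}(Z)\le\zeta_j(\kappa)^2\,s_i(Z),\qquad s_{i+jk}(L)\le\zeta_j(\kappa)^2\,s_i(L)\qquad(i,j\ge1).\tag{7}$$

*(b) The constant is optimal. For all $\kappa>1$, $j,k\ge1$ and $\eta>0$, there are an invertible $X$ with condition number $\kappa$ and a target of rank $k$ such that (3) has a unique solution, and this solution satisfies*
$$s_{1+jk}(Z)\ge(\zeta_j(\kappa)^2-\eta)\,s_1(Z)>0$$
*provided that $\eta<\zeta_j(\kappa)^2$.*

By (1) and (7), for $0<\epsilon<1$ at most
$$k\left\lceil\frac{\log(4\kappa)\log(16/\epsilon)}{\pi^2}\right\rceil$$
singular values of $Z$ exceed $\epsilon\|Z\|_2$, and likewise for $L$.

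Together, Theorems 3 and 4 quantify the warning in [16] that validity cannot be checked numerically. Take $d=10^4$ and $\kappa=10^3$ in Theorem 3. Every minimizer has total rank at least $10^4$. Yet each of $Z$ and $L$ has at most $34$ singular values above $10^{-16}$ times its largest one.

Finally, strong failure does not require a target chosen by hand. The noisy model produces such targets itself.

**Theorem 5.** *Let $n\ge3$, and let $X_0$ be an $n\times n$ positive definite matrix with distinct eigenvalues. Suppose that the largest diagonal entry $\lambda_0$ of $X_0^{-1}$ occurs only at position $(1,1)$, and that no eigenvector of $X_0$ has first entry zero. Then there is $\delta>0$ with the following properties.*

*(a) For all $(X,\lambda)$ in an open subset of $\mathbb R^{n\times n}\times(0,\infty)$ containing $\{X_0\}\times(\lambda_0-\delta,\lambda_0)$, every solution of (4) has $\operatorname{rank}(Z)+\operatorname{rank}(L)\ge2n-2$.*

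*(b) For $X=X_0$ and all but countably many $\lambda\in(\lambda_0-\delta,\lambda_0)$, the solution of (4) is unique.*

Almost every positive definite matrix meets these hypotheses after a permutation of coordinates. By Proposition 1, the same $E$ is compatible with a pair of total rank at most $n<2n-2$. Hence the solutions in Theorem 5 do not minimize $\operatorname{rank}(Z)+\operatorname{rank}(L)+h(E)$ for any real-valued penalty $h$.

## 4 Proofs

### 4.1 Proof of Proposition 1

Every feasible pair has $\operatorname{rank}(A)\le\operatorname{rank}(Z)+\operatorname{rank}(L)$.

For the converse, let $B=(I-UU^T)A$ and $\Pi=B^\dagger B$. Since $A$ is a target, the rows of $B$ lie in the row space of $X$. So $Z=X^\dagger A(I-\Pi)$ and $L=A\Pi X^\dagger$ satisfy $XZ=A(I-\Pi)$ and $LX=A\Pi$, and the pair is feasible. Clearly $\operatorname{rank}(L)\le\operatorname{rank}(B)$. Since $\operatorname{Null}(A)\subset\operatorname{Null}(B)$, we also have
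$$\operatorname{rank}(Z)\le\dim\operatorname{Null}(B)-\dim\operatorname{Null}(A)=\operatorname{rank}(A)-\operatorname{rank}(B).\qquad\Box$$

### 4.2 Proof of Theorem 1

We begin with two standard facts. They show that one dual matrix serves as a polar factor for all minimizers at once. Hoheisel and Paquette [6] use this principle to study uniqueness under general linear constraints.

**Lemma 1.** *If $\|M\|_2\le1$, then $\langle M,Z\rangle\le\|Z\|_*$. If equality holds, then*
$$M^TZ=(Z^TZ)^{1/2},\qquad ZM^T=(ZZ^T)^{1/2},\qquad MM^TZ=Z=ZM^TM.$$

*Proof.* Let $Z=\sum_is_ia_ib_i^T$ be a skinny SVD. Then $\langle M,Z\rangle=\sum_is_i\,a_i^TMb_i$, and each $a_i^TMb_i$ is at most $1$. Equality forces $Mb_i=a_i$ and $M^Ta_i=b_i$ for all $i$, which gives the identities. $\Box$

For a matrix $Y$ of the same size as $X$, we always write
$$M=X^TY,\qquad N=YX^T.$$
Let $\mathcal K(X)=\{Y:\|M\|_2\le1,\ \|N\|_2\le1\}$. We call a maximizer of $\langle A,Y\rangle$ over $\mathcal K(X)$ a *certificate* of $A$.

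**Lemma 2.** *Every target has a certificate. For a feasible pair $(Z,L)$ and $Y\in\mathcal K(X)$, the equalities $\langle M,Z\rangle=\|Z\|_*$ and $\langle N,L\rangle=\|L\|_*$ hold if and only if $(Z,L)$ solves (3) and $Y$ is a certificate.*

*Proof.* We have $\langle A,Y\rangle=\langle M,Z\rangle+\langle N,L\rangle\le\|Z\|_*+\|L\|_*$. Maximizing the left side over $\mathcal K(X)$ is the Lagrange dual of (3). The objective of (3) is finite and convex, and its constraint is affine and feasible. So the dual optimum is attained and there is no duality gap. $\Box$

*Proof of Theorem 1.* Fix a certificate $Y$, and let $(\Delta_Z,\Delta_L)$ be the difference of two solutions. By Lemmas 1 and 2, the matrices $M^T\Delta_Z$ and $N^T\Delta_L$ are symmetric, and
$$\Delta_Z=MM^T\Delta_Z,\qquad\Delta_L=NN^T\Delta_L=\Delta_LN^TN.\tag{8}$$
In particular, $\Delta_Z=X^\dagger X\Delta_Z$ and $\Delta_L=\Delta_LXX^\dagger$. Since $X\Delta_Z=-\Delta_LX$, it follows that
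$$\Delta_Z=VDV^T,\qquad\Delta_L=-U\Sigma D\Sigma^{-1}U^T$$
for some $r\times r$ matrix $D$.

Put $\widehat Y=U^TYV$, so that $V^TMV=\Sigma\widehat Y$ and $U^TNU=\widehat Y\Sigma$. Put $S=\widehat Y^T\Sigma D$. The symmetric matrices $M^T\Delta_Z$ and $N^T\Delta_L$ have their rows, and hence their columns, in $\operatorname{Range}(V)$ and $\operatorname{Range}(U)$ respectively. Therefore
$$M^T\Delta_Z=VSV^T,\qquad N^T\Delta_L=-U\Sigma S\Sigma^{-1}U^T.$$
Thus both $S$ and $\Sigma S\Sigma^{-1}$ are symmetric. So $S$ commutes with $\Sigma^2$, and hence with $\Sigma$. Now (8) gives
$$D=\Sigma\widehat YS,\qquad\Sigma D\Sigma^{-1}=\widehat Y\Sigma S=\widehat YS\Sigma=\Sigma^{-1}D\Sigma.$$
Hence $D$ commutes with $\Sigma^2$ and with $\Sigma$, and $\Delta_L=-UDU^T$. $\Box$

### 4.3 Proofs of Theorems 2 and 3

The following lemma will also be used for Theorem 5.

**Lemma 3.** *Let $X$ be invertible with distinct singular values, and let $Y\in\mathcal K(X)$.*

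*(a) If $Y$ is a certificate of a target with more than one solution, then $Mv=M^Tv=\theta v$ for some column $v$ of $V$ and some $\theta=\pm1$.*

*(b) If $M$ is orthogonal, then $M=VJV^T$ and $N=UJU^T$ for a sign matrix $J$.*

*Proof.* By orthogonal changes of coordinates we may assume that $X=\Sigma$.

(a) The preceding proof gives diagonal matrices $D\ne0$ and $S$ with $D=MS$ and $S=M^TD$. Choose $i$ with $D_{ii}\neq0$. Then $S_{ii}\ne0$, and with $\theta=D_{ii}/S_{ii}$ we get $Me_i=\theta e_i$ and $M^Te_i=\theta^{-1}e_i$. Comparing the $i$th entries gives $\theta^2=1$.

(b) The matrix $N=\Sigma^{-1}M\Sigma$ has $\|N\|_2\le1$ and $|\det N|=1$, so it is orthogonal. The equation $NN^T=I$ reads $M\Sigma^2M^T=\Sigma^2$. So $M$ commutes with $\Sigma^2$ and is diagonal. Hence $M=N$ is a sign matrix. $\Box$

*Proof of Theorem 2.* (a) Take $Y=UJ\Sigma^{-1}V^T$, so that $M=VJV^T$ and $N=UJU^T$. Each pair (6) is feasible, and
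$$\langle M,Z\rangle=\operatorname{trace}(P+D)=\|Z\|_*,\qquad\langle N,L\rangle=\operatorname{trace}(Q-D)=\|L\|_*.$$
By Lemma 2, the pair is a solution and $Y$ is a certificate.

Conversely, compare any solution with the one given by $D=0$. By Theorem 1 it has the form (6) with $D\Sigma=\Sigma D$. By Lemma 1, $M^TZ=V(P+D)V^T$ and $N^TL=U(Q-D)U^T$ are positive semi-definite.

(b) Assume again that $X=\Sigma$. For symmetric $D$ and $D'$, comparing the entries $(i,j)$ and $(j,i)$ shows that
$$\Sigma D+D'\Sigma=0\iff D\text{ is diagonal and }D'=-D.\tag{9}$$
So the map $(P,Q)\mapsto\Sigma P+Q\Sigma$ on pairs of symmetric matrices has rank $n(n+1)-n=n^2$. It is therefore onto and open. If $P$ and $Q$ are positive definite, every small diagonal $D$ is allowed in (6). This proves the first assertion.

For $n=1$ every target has the form (5), so let $n\ge2$. Suppose that $A$ is not of the form (5) and has more than one solution. Take a solution $(Z,L)$ and a certificate $Y$. By Lemma 1,
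$$Z=MP,\qquad L=NQ,\qquad M^TMP=P,$$
where $P=M^TZ\succeq0$ and $Q=N^TL\succeq0$. By Lemma 3(b), $M$ is not orthogonal, since otherwise $A=J(\Sigma P+Q\Sigma)$. By Lemma 3(a), there are $i$ and $\theta=\pm1$ such that row $i$ and column $i$ of $Y$ vanish except for $Y_{ii}=\theta/\sigma_i$.

For fixed $(i,\theta)$, the targets having a certificate with these two properties form a semialgebraic set, which is therefore measurable. We show that it is a null set.

Let a prime denote deletion of row $i$ and column $i$. Replacing $Y'$ by any member of $\mathcal K(\Sigma')$ keeps $Y$ in $\mathcal K(\Sigma)$. So $Y'$ is a certificate of $A'$ for the data matrix $\Sigma'$. The support function of the compact convex set $\mathcal K(\Sigma')$ is differentiable almost everywhere. Hence almost every $A'$ has only one certificate. Fix such an $A'$. It determines $Y$, $M$ and $N$.

Let $p,q\in\mathbb R^{n-1}$ be the $i$th columns of $P$ and $Q$ with their $i$th entries removed. The off-diagonal parts of column $i$ and row $i$ of $A=\Sigma MP+NQ\Sigma$ are
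$$\Sigma'M'p+\sigma_iN'q\qquad\text{and}\qquad\theta(\sigma_ip+\Sigma'q)^T.$$
Moreover, $p\in\operatorname{Null}(I-M'^TM')$. This is a proper subspace of $\mathbb R^{n-1}$, because $M$ is not orthogonal. So these $2n-2$ entries of $A$ lie in a proper subspace determined by $A'$. Fubini's theorem finishes the proof. $\Box$

*Proof of Theorem 3.* The minimum of (2) is $1$ by Proposition 1. Let $C_{ij}=a_ia_j/(\sigma_i+\sigma_j)$, so that $\Sigma C+C\Sigma=aa^T$. The matrix $C$ is the Gram matrix of the functions $a_ie^{-\sigma_it}$ in $L^2(0,\infty)$. Hence $C\succeq0$ and $\operatorname{rank}(C)=d$. By Theorem 2(a) with $J=I$ and $P=Q=C$, every solution satisfies
$$\operatorname{rank}(Z)+\operatorname{rank}(L)=\operatorname{rank}(C+D)+\operatorname{rank}(C-D)\ge\operatorname{rank}(2C)=d.\qquad\Box$$

### 4.4 Proof of Theorem 4(a)

We rely on two published results.

**Lemma 4 (Beckermann and Townsend [3, Theorem 2.1]).** *Let $G$ and $H$ be symmetric matrices with spectra in disjoint closed sets $\mathcal E$ and $\mathcal F$. If $\operatorname{rank}(GF-FH)\le k$, then*
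$$s_{i+jk}(F)\le\operatorname{Zol}_j(\mathcal E,\mathcal F)\,s_i(F)\qquad(i,j\ge1).$$

**Lemma 5 (Zolotarev; see [1, §§50–51] and [3, §§3 and 4.2]).** *Let $\mathcal F=[a,b]$ and $\mathcal E=[c,d]$ with $a<b<c<d$, and let $j\ge1$. Put*
$$z=\operatorname{Zol}_j(\mathcal E,\mathcal F),\qquad\gamma=\frac{(c-a)(d-b)}{(c-b)(d-a)}.$$
*Then $\mu(z)=\pi^2j/(2\mu(\gamma^{-1/2}))$. Moreover, there are real polynomials $f$ and $g$ of degree at most $j$ such that:*

1. *$f$ has no zero in $\mathcal F$, and $g$ has no zero in $\mathcal E$;*
2. *$f/g$ takes the values $\pm z$ alternately at some points $x_0<\dots<x_j$ of $\mathcal E$;*
3. *$f/g$ takes the values $\pm1$ alternately at some points $y_0>\dots>y_j$ of $\mathcal F$.*

For $\mathcal E=[1,\kappa^2]$ and $\mathcal F=[-\tau,0]$ we have $\gamma=\kappa^2(1+\tau)/(\kappa^2+\tau)$, which increases to $\kappa^2$. Hence
$$\operatorname{Zol}_j([1,\kappa^2],[-\tau,0])\ \uparrow\ \zeta_j(\kappa)\qquad\text{as }\tau\to\infty.\tag{10}$$

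The first step replaces a minimizer by a positive semi-definite pair. It is related to Cadilhac's factorization of optimal decompositions in the noncommutative Khintchine inequality [4], which also extracts two positive operators from a sum of two trace norms.

**Proposition 2.** *Let $(Z,L)$ solve (3), with $\operatorname{rank}(A)=k$. There are $r\times r$ matrices $P,Q\succeq0$ such that $s_i(P)=s_i(Z)$ for all $i$ and $\operatorname{rank}(\Sigma P+Q\Sigma)\le k$.*

*Proof.* Let $Y$ be a certificate. By Lemmas 1 and 2,
$$AY^TX=XZM^T+LN^TX=X(ZZ^T)^{1/2}+(LL^T)^{1/2}X.$$
Put $P=V^T(ZZ^T)^{1/2}V$ and $Q=U^T(LL^T)^{1/2}U$. Then $\Sigma P+Q\Sigma=U^TAY^TXV$ has rank at most $k$. Since $Z=MM^TZ$, the range of $Z$ lies in that of $V$. Hence $s_i(P)=s_i(Z)$. $\Box$

There are still two unknowns. The key step absorbs $Q$ into the coefficient of a Sylvester equation for a square root of $P$. Nothing is known about this coefficient except its sign, but the sign is enough to separate the spectra.

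**Lemma 6.** *Let $P=FF^T$, where $F$ has full column rank. Let $Q\succeq0$ and $\operatorname{rank}(\Sigma P+Q\Sigma)\le k$. Then there is $T\succeq0$ with*
$$\operatorname{rank}(\Sigma^2F+FT)\le k.$$

*Proof.* Put $H=\Sigma Q\Sigma\succeq0$. The matrix $P\Sigma^2+H$ is the transpose of $\Sigma(\Sigma P+Q\Sigma)$, so it has rank at most $k$. Let $\Pi$ be the orthogonal projection onto its null space. Then $\operatorname{rank}(I-\Pi)\le k$, and
$$H\Pi=FB,\qquad\text{where }B=-F^T\Sigma^2\Pi.$$
Let $G=\Pi H\Pi\succeq0$. Since $H\succeq0$ and $F$ is injective,
$$\operatorname{Null}(G)=\operatorname{Null}(H\Pi)=\operatorname{Null}(B).$$
Therefore $BG^\dagger G=B$. Define $T=BG^\dagger B^T\succeq0$. As $B^TF^T\Pi=(H\Pi)^T\Pi=G$, we obtain
$$TF^T\Pi=BG^\dagger G=B=-F^T\Sigma^2\Pi.$$
Thus $\Pi(\Sigma^2F+FT)=0$, and the rank bound follows. $\Box$

*Proof of Theorem 4(a).* Scale $X$ and $A$ by the same factor so that the spectrum of $\Sigma^2$ lies in $[1,\kappa^2]$. We may assume that $Z\ne0$. Take $P$ and $Q$ from Proposition 2, and then $F$ and $T$ as in Lemma 6. Note that $s_i(Z)=s_i(F)^2$.

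If $\kappa=1$, then $F(I+T)$ has rank at most $k$. So $\operatorname{rank}(Z)\le k$, as claimed.

If $\kappa>1$, choose $\tau>\|T\|_2$. Lemma 4 with $G=\Sigma^2$ and $H=-T$, followed by (10), gives
$$s_{i+jk}(F)\le\operatorname{Zol}_j([1,\kappa^2],[-\tau,0])\,s_i(F)\le\zeta_j(\kappa)\,s_i(F).$$
Squaring proves (7) for $Z$. For $L$, apply this to the transposed problem $A^T=X^TL^T+Z^TX^T$. $\Box$

### 4.5 Proof of Theorem 4(b)

We first construct a matrix for which Lemma 4 is an equality. The construction applies Bauer's optimal diagonal scaling [2] at Zolotarev's alternation points. It is an operator norm counterpart of Moussa's theorem [10] that Zolotarev numbers give the best relative error in low rank approximation of the Cauchy kernel. We use the Perron–Frobenius theorem [7, Chapter 8] several times.

**Lemma 7.** *Let $\kappa>1$, $\tau>0$ and $z=\operatorname{Zol}_j([1,\kappa^2],[-\tau,0])$. There are distinct $x_0,\dots,x_j\in[1,\kappa^2]$, numbers $t_0,\dots,t_j\ge0$, and positive weights $a_i$, $c_l$ such that the matrix*
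$$F_0=\left[\frac{a_ic_l}{x_i+t_l}\right]_{i,l=0}^j$$
*has $s_1(F_0)=1$ and $s_{j+1}(F_0)=z$.*

*Proof.* Take $f$, $g$, $x_i$ and $y_l$ from Lemma 5. Put $t_l=-y_l$, $C=[1/(x_i+t_l)]$ and $J=\operatorname{diag}((-1)^i)$. Both $(x_i)$ and $(t_l)$ are increasing, so all minors of $C$ are positive by Cauchy's determinant formula. Hence $B=JC^{-1}J$ has positive entries.

Let $\omega(x)=\prod_l(x-y_l)$. For any polynomial $h$ of degree at most $j$, partial fractions give
$$C\left[\frac{h(y_l)}{\omega'(y_l)}\right]_l=\left[\frac{h(x_i)}{\omega(x_i)}\right]_i.\tag{11}$$
The numbers $g(y_l)$ alternate in sign, by properties 1 and 3 of Lemma 5. So do the numbers $\omega'(y_l)$. After changing the sign of $g$ if necessary, the vector $v=[g(y_l)/\omega'(y_l)]_l$ is positive, and so is $w=Cv$.

Using (11) with $h=g$ and $h=f$, we obtain $CJv=\pm zJw$. This says that $Bw=\pm v/z$, and positivity forces the plus sign. Hence $CBw=w/z$, so $1/z$ is the Perron eigenvalue of $CB$. Let $u$ be a positive left eigenvector for it, and put $b=C^Tu$. Then
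$$Cv=w,\qquad C^Tu=b,\qquad Bw=v/z,\qquad B^Tb=u/z.$$

Now define
$$a_i=\sqrt{u_i/w_i},\qquad c_l=\sqrt{v_l/b_l},\qquad\alpha_i=\sqrt{u_iw_i},\qquad\beta_l=\sqrt{v_lb_l}.$$
The matrices $F_0=\operatorname{diag}(a)\,C\operatorname{diag}(c)$ and $G_0=JF_0^{-1}J=\operatorname{diag}(c)^{-1}B\operatorname{diag}(a)^{-1}$ have positive entries. The four relations above become
$$F_0\beta=\alpha,\qquad F_0^T\alpha=\beta,\qquad G_0\alpha=\beta/z,\qquad G_0^T\beta=\alpha/z.$$
So $\beta$ and $\alpha$ are the Perron vectors of $F_0^TF_0$ and $G_0^TG_0$, with eigenvalues $1$ and $z^{-2}$. Therefore $\|F_0\|_2=1$ and $\|F_0^{-1}\|_2=\|G_0\|_2=1/z$. $\Box$

We now reverse the argument of Section 4.4, adding rows to force uniqueness.

*Proof of Theorem 4(b).* By (10), choose $\tau$ with $z^2>\zeta_j(\kappa)^2-\eta/2$, and take $F_0$ from Lemma 7. Append rows $[a_ic_l/(x_i+t_l)]_l$ at new nodes $x_i\in[1,\kappa^2]$, so that there are $r\ge2j+3$ distinct nodes, including $1$ and $\kappa^2$. If the new weights $a_i>0$ are small enough, the resulting $r\times(j+1)$ matrix $F$ satisfies
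$$s_{j+1}(F)^2\ge(\zeta_j(\kappa)^2-\eta)\,s_1(F)^2.\tag{12}$$

Put $\sigma_i=\sqrt{x_i}$ and $T=\operatorname{diag}(t_l)$, so that $\Sigma^2F+FT=ac^T$. The matrices
$$P=FF^T,\qquad Q=\Sigma^{-1}FTF^T\Sigma^{-1}$$
are positive semi-definite, and $\Sigma P+Q\Sigma=\Sigma^{-1}a(Fc)^T$ has rank one. Let
$$X=\Sigma\otimes I_k,\qquad A=(\Sigma P+Q\Sigma)\otimes I_k.$$
Then $X$ has condition number $\kappa$ and $A$ has rank $k$. By Theorem 2(a), the solutions of (3) are the positive semi-definite pairs $(P\otimes I_k+D,\ Q\otimes I_k-D)$, where $D$ is block diagonal with $k\times k$ blocks $D_i$. We claim that $D=0$.

Let $\mathcal N$ be the orthogonal complement of the columns of $F$ and $\Sigma^{-1}F$. Both $P$ and $Q$ vanish on $\mathcal N$. Take $y\in\mathcal N$ and $w\in\mathbb R^k$. The two positive semi-definite matrices of the pair have a sum that annihilates $y\otimes w$, so each of them does. Hence $D(y\otimes w)=0$ for all $w$, that is, $y_iD_i=0$ for all $i$.

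It remains to find, for each $i$, some $y\in\mathcal N$ with $y_i\ne0$. If there were none, $e_i$ would be a combination of the columns of $F$ and $\Sigma^{-1}F$. The $h$th entry of such a combination has the form
$$\frac{a_h\,\varphi(\sigma_h)}{\sigma_h\prod_l(\sigma_h^2+t_l)},$$
where $\varphi$ is a polynomial of degree at most $2j+1$. This polynomial would vanish at $r-1\ge2j+2$ distinct points but not at $\sigma_i$, which is impossible.

So the solution is unique and $Z=P\otimes I_k$. Since $s_1(Z)=s_1(F)^2$ and $s_{1+jk}(Z)=s_{j+1}(F)^2$, inequality (12) completes the proof. $\Box$

### 4.6 Proof of Theorem 5

Write $X_0=U\Sigma U^T$ and $a=U^Te_1$. By assumption, $a$ has no zero entry. Put
$$C_{ij}=\frac{a_ia_j}{\sigma_i+\sigma_j},\qquad W_t=\tfrac12I-tC,\qquad t_0=\frac1{2\|C\|_2}.$$
The matrix $C$ is positive semi-definite, and it has positive entries after conjugation by a sign matrix. By the Perron–Frobenius theorem, $W_{t_0}\succeq0$ has rank $n-1$, and its null vector $y$ has no zero entry. Let $Z_0=UW_{t_0}U^T$.

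**Proposition 3.** *For $X=X_0$, the solutions of (4) converge to $(Z_0,Z_0,t_0e_1e_1^T)$ as $\lambda\uparrow\lambda_0$.*

*Proof.* Since $X_0^{-1}$ is positive definite, all its entries other than the $(1,1)$ entry have absolute value less than $\lambda_0$. Every feasible triple satisfies
$$n=\langle X_0^{-1},X_0\rangle=\operatorname{trace}(Z)+\operatorname{trace}(L)+\langle X_0^{-1},E\rangle\le\|Z\|_*+\|L\|_*+\lambda_0\|E\|_1,$$
and $(I,0,0)$ gives equality. By Lemma 1, the solutions at $\lambda_0$ are therefore the feasible triples with $Z,L\succeq0$ and $E=te_1e_1^T$, $t\ge0$.

We have $\Sigma-taa^T=\Sigma W_t+W_t\Sigma$. By (9), these solutions are given by
$$Z=U(W_t+D)U^T,\qquad L=U(W_t-D)U^T,$$
with $D$ diagonal and $W_t\pm D\succeq0$. Adding the two conditions gives $W_t\succeq0$, so $t\le t_0$. At $t=t_0$ they force $Dy=0$, so $D=0$. Thus $(Z_0,Z_0,t_0e_1e_1^T)$ is the only solution at $\lambda_0$ with $\|E\|_1\ge t_0$.

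Let $(Z,L,E)$ be a solution at some $\lambda<\lambda_0$. Compare it with this triple in the objectives at $\lambda$ and at $\lambda_0$, and add the two inequalities. This gives $(\lambda_0-\lambda)(\|E\|_1-t_0)\ge0$, so $\|E\|_1\ge t_0$.

All solutions of (4) satisfy $\|Z\|_*+\|L\|_*\le n$. After eliminating $E$, the problem is unconstrained and its objective is jointly continuous in $(Z,L,X,\lambda)$. Hence limits of solutions are solutions. Every limit point as $\lambda\uparrow\lambda_0$ is thus a solution at $\lambda_0$ with $\|E\|_1\ge t_0$, and the proposition follows. $\Box$

*Proof of Theorem 5.* (a) Rank is lower semicontinuous. By Proposition 3, for $X=X_0$ and $\lambda$ slightly below $\lambda_0$, every solution has $\operatorname{rank}(Z)\ge n-1$ and $\operatorname{rank}(L)\ge n-1$. By the boundedness and continuity just noted, the pairs $(X,\lambda)$ that admit a solution of total rank at most $2n-3$ form a closed set. Its complement is the required open set.

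(b) As in Lemma 2, the dual of (4) maximizes $\langle X_0,Y\rangle$ over those $Y\in\mathcal K(X_0)$ whose entries have absolute value at most $\lambda$. Choose a maximizer $Y$ for each $\lambda<\lambda_0$. For every solution $(Z,L,E)$, this $Y$ is a certificate of $X_0-E$, and $\langle Y,E\rangle=\lambda\|E\|_1$.

As $\lambda\uparrow\lambda_0$, the optimal value $\operatorname{trace}(M)$ tends to $n$. Since $\|M\|_2\le1$, we get $M\to I$ and $Y\to X_0^{-1}$. So for $\lambda$ near $\lambda_0$, only the positive entry $Y_{11}$ can have absolute value $\lambda$, and every solution has $E=\|E\|_1e_1e_1^T$.

The optimal value is a concave function of $\lambda$, and $\|E\|_1$ is a supergradient of it. Hence $E$ is unique for all but countably many such $\lambda$.

It remains to show that $E$ determines $(Z,L)$. For $\lambda$ near $\lambda_0$, the matrix $M$ is not orthogonal. Otherwise Lemma 3(b) and $M\to I$ would give $M=I$, and then $Y_{11}=\lambda_0>\lambda$. By Lemma 1, the proper subspace $\operatorname{Null}(I-M^TM)$ contains the row space of $Z$, which has dimension at least $n-1$. So the two spaces coincide. By Proposition 3, they converge to the orthogonal complement of $Uy$.

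This hyperplane contains no column of $U$, because $y$ has no zero entry. Hence, for $\lambda$ near $\lambda_0$, no column of $U=V$ lies in $\operatorname{Null}(I-M^TM)$. By Lemma 3(a), the target $X_0-E$ has only one solution. $\Box$

## 5 Conclusions

The counterexample of [16] is a tie at the special target $A=X$. For other targets, nuclear norm can miss the minimum rank by a factor of $\operatorname{rank}(X)$, however ties are broken. Strong failure also occurs in the noisy model on an open set of inputs.

Nevertheless, the nuclear norm heuristic [5] keeps an unconditional guarantee for this constraint. Each matrix of a minimizer lies within relative distance $\epsilon$, in operator norm, of a matrix of rank $O(k\log(4\kappa)\log(16/\epsilon))$, where $k$ is the minimum rank. The exact worst-case decay is a squared Zolotarev number.

Two questions remain open. We have proved uniqueness for the noisy model only for positive definite data and for $\lambda$ just below $\lambda_0$, and we do not know whether it holds for almost all inputs whose solutions have $E\ne0$. Also, Lemma 6 uses the fact that the constraint has exactly two terms, and we do not know the corresponding decay law for three.
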